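# Complete Identification for Hierarchical Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical causal models describe subunits that are nested in units and act on them through their distribution. Effects in these models are currently identified by collapsing the inner plate and applying do-calculus, and finding a complete method has been an open problem. We give a complete algorithm for finite-valued variables. Whenever it fails, there are two models with strictly positive polynomial densities that have the same observed distribution and different effects. Whenever it succeeds, it derives the effect by integration, division and extrapolation. For polynomial mechanisms it decides generic identifiability exactly. For continuous mechanisms its rules are valid under an overlap condition. Some such proviso is unavoidable, because identifiability for continuous mechanisms with given supports is undecidable.

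## 1 Introduction

Identification in ordinary causal graphs is well understood. The algorithm of Tian and Pearl (2002) is *complete*: when it finds no formula for an effect, the observed distribution does not determine that effect (Huang & Valtorta, 2006; Shpitser & Pearl, 2006).

Weinstein and Blei (2026) extended causal graphs with an inner plate, to describe students in schools or cells in patients. With many subunits, each unit reveals its own conditional probability tables. These tables become the variables of a flat *collapsed* model, to which do-calculus can be applied.

Completeness does not carry over. A unit variable sees the tables only through a marginal distribution, which is a known sum-product of them. The collapsed model therefore has structure that its graph does not show. Weinstein and Blei leave open the problem of finding a method whose failure proves that an effect is not identified.

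In this work we give such a method for finite-valued variables, with arbitrary unit-level confounding and joint hard or soft interventions at both levels. The classical algorithm records *whether* each confounded kernel is known. Ours records the algebraic set of arguments *where* it is known. We prove that failure rules out identification under any of the positivity assumptions in Section 3, and that success gives identification at almost every polynomial model. The main tool is an extension lemma for polynomials with prescribed marginals.

We then consider continuous mechanisms, for which extrapolation is unavailable. As with do-calculus, the rules then need overlap between the data and the intervention. We give a class of graphs where full support suffices, and we show that no algorithm is exact for all supports.

## 2 Related Work

Jensen et al. (2019) use plates to explain how conditioning on a unit removes confounding. Weinstein and Blei (2026) give the general model and a three-step procedure: collapse the plate, add a node for a marginal, and marginalize some of its parents. Aiad et al. (2026) build on that procedure. These methods give sufficient conditions for identification.

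Additional structure in flat models has been studied as functional dependence (Chen & Darwiche, 2024) and as context-specific independence (Tikka et al., 2019; Mokhtarian et al., 2022). In our setting the useful contexts are algebraic sets, which the algorithm must discover.

Computer algebra has been applied to models with finitely many parameters (Geiger & Meek, 1999; García-Puente et al., 2010). Our mechanisms have unbounded degree, so their parameters cannot be eliminated. We eliminate among their arguments instead.

Our marginalization and factorization rules are pointwise versions of those of Tian and Pearl (2002). Lemma A.3 adapts the parity construction of Shpitser and Pearl (2006) and the perturbations of Evans (2018).

## 3 Model: Hierarchical Causal Models

**Definition 1.** A *hierarchical graph* has an ordered finite set $V=S\sqcup U$ of subunit and unit variables, each with finitely many states and at least two.

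- Each $v\in S$ has subunit parents $\mathrm{pa}(v)\subseteq S$.
- Each $v\in V$ has unit parents in $U$, and *reads* a list of subsets of $S$.
- Parents of $v$, and variables read by $v$, precede $v$.
- There are finitely many hidden unit-level variables, each with a set of children in $V$.

We write $v\leftrightarrow w$ if $v,w$ share a hidden parent. The words *connected* and *component* always refer to $\leftrightarrow$.

Ordinarily a unit variable reads one set, its subunit parents, and a subunit variable reads none. Other lists represent hidden unit-level mediators. There are no hidden subunit variables.

Within a unit, subunits are independent draws from a Bayesian network on $S$. For $v\in S$, let $x_v$ be that unit's table for $v$. It lies in a given rational polytope $X_v$, by default the set of all tables. For $v\in U$, let $x_v\in X_v$ be its state. The marginal of $B\subseteq S$ is
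$$\mu_B(x)(z_B)=\sum_{z_{S\setminus B}}\ \prod_{v\in S}x_v(z_v\mid z_{\mathrm{pa}(v)}).$$
Let $\phi_v(x)$ list the marginals that $v$ reads. It lies in a product of simplices $M_v$. The *input* of $v$ consists of the values $y_v$ of its unit parents and $m_v=\phi_v(x)$.

Positivity assumptions are expressed by fixed probability measures $\lambda_v$ on $X_v$. For $v\in U$, $\lambda_v$ is uniform. For $v\in S$, we require only that no nonzero polynomial on the affine hull of $X_v$ vanishes on the support of $\lambda_v$. This allows full support, small open supports, and added atoms at the intervention.

**Definition 2.** A *continuous model* consists of independent hidden variables $H$ and conditional densities $p_v(x_v\mid y_v,m_v,H)$ with respect to $\lambda_v$. Each $p_v$ uses only the hidden parents of $v$, and is bounded, strictly positive, and continuous on $X_v\times M_v$.

A model is *regular* if $H$ is finite-valued and each $p_v$ is polynomial in its table and marginal arguments. Let $\Theta_s$ parametrize the regular models with degrees at most $s$ and with $s$ states of positive probability per hidden variable.

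The set $\Theta_s$ is an open convex subset of an affine space. It contains the *uniform model* $p_v\equiv1$. As in Weinstein and Blei's limit of many subunits, the observed distribution is the law of $x$.

**Definition 3.** An *intervention* sets $x_A=a$, for $A\subseteq V$ and rational $a$. An *outcome* is a list of unit variables together with a polynomial map $\psi$ of the tables with rational coefficients, such as a marginal. The *effect* is the law of the outcome under the intervention.

The effect is *identified among continuous models* if any two with the same observed distribution have the same effect. It is *identified at* a regular model $\theta$ if every regular model, of any size, with the observed distribution of $\theta$ has the effect of $\theta$.

Setting a table covers hard, soft and conditional interventions on subunits.

**Example 3.1.** A subunit instrument $1$ is the parent of a subunit treatment $2$. A unit outcome $3$ reads $\{2\}$, and $2\leftrightarrow3$. This is one of Weinstein and Blei's main examples.

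**Example 3.2.** Take binary subunit variables $1\to2$. A unit treatment $3$ reads $\{2\}$ and is the parent of a unit outcome $4$. Three hidden variables give $1\leftrightarrow2$, $1\leftrightarrow3$ and $1\leftrightarrow4$. Do-calculus fails on the collapsed graph, and also on the graph with the plate erased, since $\{1,2,3,4\}$ and $\{4\}$ form a hedge in both. Appendix B shows that the effect is nevertheless identified.

## 4 Identification: Elimination on Algebraic Sets

We first describe the algorithm and state its soundness. We then show that it is complete, and finally discuss its use without extrapolation.

### 4.1 An algorithm for hierarchical identification

For $T\subseteq V$ define the *kernel*
$$K_T=\mathbb E_H\prod_{v\in T}p_v(x_v\mid y_v,m_v,H),$$
treating all of $(x_v,y_v,m_v)_{v\in T}$ as separate arguments. Let $E_v$ integrate $x_v$ against $\lambda_v$ with the other arguments fixed. Normalization and independence of the hidden variables give
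$$E_vK_T=K_{T\setminus v},\qquad K_T=\prod_{C\text{ component of }T}K_C. \tag{1}$$
The discrete arguments of $K_T$ are *consistent* if they all come from a single assignment to $U$.

Let $\mathbb A_T$ be the product of the complexified affine hulls of $X_v$ for $v\in T\cap S$ and of $M_v$ for $v\in T$. Define
$$\Phi_T(x)=\bigl(x_{T\cap S},(\phi_v(x))_{v\in T}\bigr)\in\mathbb A_T.$$
The observed density is $K_V\circ\Phi_V$, with discrete arguments taken from $x$.

Substitute $x_A=a$. Let $D$ be the smallest subset of $V\setminus A$ such that the outcome and the inputs of all members of $D$ depend only on $x_D$. Integrating the other variables in reverse order shows that $x_D$ has interventional density $K_D\circ\Phi_D$.

To apply $E_v$ we must know a kernel for every value of $x_v$. For $\Omega\subseteq\mathbb A_C$ and $v\in C$, we therefore define $\mathrm{Cyl}_v\Omega$ as follows.

- If $v\in S$, it is the set of points that remain in $\Omega$ however $x_v$ is changed.
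- If $v\in U$, it is $\Omega$ when $v$ has no child in $C$, and empty otherwise.

Below, $x$ ranges over the complexified affine hulls of the tables, and a bar denotes Zariski closure.

> **Algorithm 1** HierarchicalID
>
> 1. Set $\Omega_C\leftarrow\emptyset$ for every connected $C\subseteq V$.
> 2. For each component $C$ of $V$, set $\Omega_C\leftarrow\overline{\{\Phi_C(x)\}}$.
> 3. For each connected $C$ in order of decreasing size, each $v\in C$, and each component $C'$ of $C\setminus v$, set
> $$\Omega_{C'}\leftarrow\Omega_{C'}\cup\overline{\mathrm{proj}_{C'}(\mathrm{Cyl}_v\Omega_C)}.$$
> 4. **Succeed** if $\Phi_C(x)\in\Omega_C$ for every component $C$ of $D$ and every $x$ with $x_A=a$. Otherwise **fail**.

Every step is effective on ideals with rational generators. Closures of images are computed by elimination, and unions by products of ideals (Cox et al., 2015). For a table $v$, equations for $\mathrm{Cyl}_v\Omega$ are the coefficients in $x_v$ of the equations for $\Omega$. The last step is a substitution. We make no claim of polynomial running time.

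**Theorem 1.** *If Algorithm 1 succeeds, then for every $s$ the effect is identified at almost every $\theta\in\Theta_s$.*

*Proof.* See Appendix A.1. ∎

### 4.2 Completeness of the algorithm

**Theorem 2.** *If Algorithm 1 fails, then for all sufficiently large $s$ and almost every $\theta\in\Theta_s$, the effect is not identified at $\theta$. In particular, it is not identified among continuous models, or in any other class containing the regular models.*

*Proof sketch* (see Appendix A.2 for the full proof). Failure provides a component $C_0$ of $D$ and a polynomial that vanishes on $\Omega_{C_0}$ but not under the intervention. We perturb $K_{C_0}$ by a multiple of a high power of this polynomial. We extend the perturbation to successively larger connected sets $C$, preserving (1) and vanishing on $\Omega_C$. Hidden random signs realize the perturbed kernels as a model. A suitable choice of the multiple makes the change visible in the outcome. ∎

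The algorithm never uses the measures $\lambda_v$, so a failure holds for every choice of them. Theorems 1 and 2 together show that it decides generic identifiability for regular models.

### 4.3 Identification without extrapolation

To run Algorithm 1 *on the support*, restrict each table to the support of $\lambda_v$ in steps 2 and 4 and in the definition of $\mathrm{Cyl}_v$, and omit all closures. Step 4 still substitutes $x_A=a$. Success of this run is our overlap condition.

**Theorem 3.** *If Algorithm 1 succeeds on the support, the effect is identified among continuous models.*

*Proof.* See Appendix A.1. ∎

When the two runs agree, Theorems 2 and 3 give an exact nonparametric answer.

**Corollary 1.** *Suppose every table is in the support, and every set that is read contains the subunit parents of its members. Then the effect is identified among continuous models iff Algorithm 1 succeeds.*

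*Proof.* Let $\Omega$ be the image of $\Phi_C$, or its closure, according to the run. Let $v\in C\cap S$. If no member of $C$ reads $v$, no input in $C$ depends on $x_v$, so $\mathrm{Cyl}_v\Omega=\Omega$. Otherwise some marginal $m$ satisfies
$$m(z_v,z_{\mathrm{pa}(v)})=x_v(z_v\mid z_{\mathrm{pa}(v)})\,m(z_{\mathrm{pa}(v)})$$
on $\Omega$. The numbers $m(z_{\mathrm{pa}(v)})$ sum to one, so this fixes a column of $x_v$, and $\mathrm{Cyl}_v\Omega=\emptyset$. By induction each $\Omega_C$ is either empty or all of $\Omega$, with the same alternative in both runs. Apply Theorems 2 and 3. ∎

For general supports, the gap between the two runs cannot be closed by any algorithm.

**Theorem 4.** *It is undecidable whether an effect is identified among continuous models, when the measures $\lambda_v$ are given as finite mixtures of uniform distributions on rational polytopes.*

*Proof.* See Appendix A.3. ∎

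## 5 Conclusion

We gave a complete identification algorithm for hierarchical causal models with finite-valued variables. It uses pointwise marginalization, factorization and polynomial continuation, and an effect that these operations cannot reach is not identified. Two questions remain outside our results. One is the treatment of hidden subunit-level confounders. The other is whether identifiability among continuous models is decidable under full support, beyond the class in Corollary 1.

## References

- Aiad, J., et al. Scalable and versatile identification for hierarchical structural causal models: a new look at Project STAR. arXiv:2608.24500, 2026.
- Chen, Y. and Darwiche, A. Identifying causal effects under functional dependencies. *NeurIPS*, 2024.
- Cox, D., Little, J. and O'Shea, D. *Ideals, Varieties, and Algorithms*. Springer, 2015.
- Evans, R. Margins of discrete Bayesian networks. *Annals of Statistics*, 2018.
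- García-Puente, L., Spielvogel, S. and Sullivant, S. Identifying causal effects with computer algebra. *UAI*, 2010.
- Geiger, D. and Meek, C. Quantifier elimination for statistical problems. *UAI*, 1999.
- Huang, Y. and Valtorta, M. Pearl's calculus of intervention is complete. *UAI*, 2006.
- Jensen, D., Burroni, J. and Rattigan, M. Object conditioning for causal inference. *UAI*, 2019.
- Koiran, P., Cosnard, M. and Garzon, M. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 1994.
- Minsky, M. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- Mokhtarian, E., Jamshidi, F., Etesami, J. and Kiyavash, N. Causal effect identification with context-specific independence relations of control variables. *AISTATS*, 2022.
- Shpitser, I. and Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
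- Tian, J. and Pearl, J. A general identification condition for causal effects. *AAAI*, 2002.
- Tikka, S., Hyttinen, A. and Karvanen, J. Identifying causal effects via context-specific independence relations. *NeurIPS*, 2019.
- Weinstein, E. N. and Blei, D. M. Hierarchical causal models. *JMLR* 27(37):1–73, 2026. arXiv:2401.05330.

## A Proofs

### A.1 Proofs of Theorems 1 and 3

Take two models with the same observed distribution, and kernels $K,K'$. Say they *agree on $T$ at $p$* if $K_{T'}(p)=K'_{T'}(p)$ for every initial segment $T'$ of $T$ and all consistent discrete arguments. Coordinates of $p$ outside $T'$ are ignored. We use three observations.

**Initialization.** An initial segment $V'$ of $V$ has observed density $K_{V'}\circ\Phi_{V'}$. By continuity, the models agree on $V$ at $\Phi_V(x)$ for all $x$ in the support. For regular models this extends to all complex $x$, by the assumption on the $\lambda_v$.

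**Marginalization.** If the models agree on $C$ throughout $\Omega$, they agree on $C\setminus v$ throughout $\mathrm{Cyl}_v\Omega$. Indeed, an initial segment of $C\setminus v$ is an initial segment of $C$, possibly with $v$ removed. In the latter case apply $E_v$ and (1). If $v\in U$ has no child in $C$, changing $x_v$ preserves consistency.

**Factorization.** Suppose the models agree on $T$ at $p$, and $K_{T'}(p)\ne0$ for all $T'\subseteq T$ and all discrete arguments. Then they agree on every component of $T$ at $p$. To see this, write $K_{T'}=\prod_CK_{T'\cap C}$ over the components $C$ of $T$, and induct on the initial segment $T'$. Adding one node changes one factor. The other factors already agree and are nonzero, so they cancel.

On the support all kernels are positive. Induction along the algorithm gives agreement on $C$ throughout $\Omega_C$. Success then implies equality of the interventional densities $K_D\circ\Phi_D$. This proves Theorem 3.

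For Theorem 1, factorization is applied on finitely many algebraic sets: $\overline{\{\Phi_V(x)\}}$ and the sets $\mathrm{Cyl}_v\Omega_C$. Pick a point in each of their irreducible components. Each kernel value at such a point is a polynomial in $\theta$ that equals $1$ at the uniform model. So for almost every $\theta\in\Theta_s$, all these values are nonzero.

For such $\theta$, factorization applies on a Zariski-dense subset of each irreducible component. Agreement is a system of polynomial equations, so it passes to Zariski closures. The same induction proves Theorem 1. ∎

### A.2 Proof of Theorem 2

We prove the algebraic extension lemma, use it to build perturbations, and realize these as models. We then make the perturbation visible in the outcome.

Let $k$ be a field and $R=k[x_1,\dots,x_n,t]$, where $t$ and each $x_v$ are possibly empty blocks of variables. Let $E_v$ be a linear functional on $k[x_v]$ that is *nondegenerate*: for each $q\ne0$ there is $q'$ with $E_v(qq')\ne0$. Extend $E_v$ to $R$ by treating the other variables as constants, and put $W=\bigcap_v\ker E_v$. For an ideal $I$, let $c_v(I)$ be the ideal generated by the coefficients of the members of $I$, viewed as polynomials in $x_v$.

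**Lemma A.1.** *For every ideal $I\subseteq R$ there is $N$ such that, for all $f\in R$,*
$$E_vf\in c_v(I)^N\ \text{ for all }v\quad\Longrightarrow\quad f\in W+I.$$

*Proof.* We record two facts.

First, $c_v(I)$ contains $I$ and is generated by polynomials free of $x_v$. Hence $E_v$ maps each power of $c_v(I)$ into itself.

Second, over the algebraic closure of $k$, the zero set of $c_v(I)$ is $\mathrm{Cyl}_v$ of the zero set of $I$. An $x_v$-fibre is irreducible, so $\mathrm{Cyl}_v$ commutes with finite unions. By the Nullstellensatz, $c_v(I^M)$ has the same radical as $c_v(I)$, and $c_v(I\cap J)$ has the same radical as $c_v(I)c_v(J)$.

*Step 1: if the lemma holds in $R$, then for any ideals $I_1,\dots,I_\ell$ there is $N$ with*
$$W\cap(I_1+\dots+I_\ell)^N\subseteq\sum_j(W\cap I_j). \tag{2}$$

Consider two ideals $I,J$, and let $N_0$ be the lemma's exponent for $I\cap J$. Every primary component of $c_v(I\cap J)^{N_0}$ contains a power of $c_v(I)$ or a power of $c_v(J)$. So for some $M$ and all $v$,
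$$c_v(I)^M\cap c_v(J)^M\subseteq c_v(I\cap J)^{N_0}.$$
Write $w\in W\cap(I+J)^{2M}$ as $p+q$ with $p\in I^M$ and $q\in J^M$. Then $E_vp=-E_vq$ lies in the left side above. The lemma gives $g\in I\cap J$ with $p-g\in W$, and $w=(p-g)+(q+g)$ is the required splitting. For more ideals, apply this to $I_1$ and a sufficiently high power of $I_2+\dots+I_\ell$, and induct on $\ell$.

We now induct on $n$, simultaneously for all fields and blocks. For $n=0$ we have $W=R$. For $n\ge1$, put $W'=\bigcap_{v<n}\ker E_v$ and $G=I\cap W'$. Both are $k[x_n]$-modules.

*Step 2: there is $N_1\ge1$ such that every $e\in W'\cap c_n(I)^{N_1}$ that is free of $x_n$ lies in $E_nG$.*

The space $E_nG$ contains every coefficient of every $g=\sum_\alpha g_\alpha x_n^\alpha\in G$. Indeed, nondegeneracy gives $q_\alpha\in k[x_n]$ with $E_n(q_\alpha x_n^\beta)=\mathbf 1[\alpha=\beta]$ for the finitely many $\beta$ that occur. Then $g_\alpha=E_n(q_\alpha g)$.

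Fix generators of $I$, and let $\ell$ be the number of monomials in $x_n$ that they use. Take new copies $\xi_1,\dots,\xi_\ell$ of the block $x_n$, and put
$$L=k(\xi_1,\dots,\xi_\ell),\qquad R_L=L[x_1,\dots,x_{n-1},t].$$
Let $I_j\subseteq R_L$ be generated by $I|_{x_n=\xi_j}$. The $\ell\times\ell$ matrix $(\xi_j^\alpha)$ is invertible over $L$. Hence $\sum_jI_j$ is generated by the coefficients that generate $c_n(I)$.

The functionals $E_v$ remain nondegenerate over $L$, as one sees by expanding in a $k$-basis of $L$. Let $W_L\subseteq R_L$ be the common kernel of $E_1,\dots,E_{n-1}$. The induction hypothesis and (2) give an $N_1$ for which every $e$ as above lies in $\sum_j(W_L\cap I_j)$.

The map $x_n\mapsto\xi_j$ makes $L$ a flat $k[x_n]$-module, being a localization followed by a field extension. Tensoring with $L$ therefore preserves kernels and finite intersections. It follows that $W_L\cap I_j$ is the $L$-span of $G|_{x_n=\xi_j}$. By the observation on coefficients, $e$ lies in the $L$-span of $E_nG$. Applying a $k$-linear retraction $L\to k$ to coefficients gives $e\in E_nG$.

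*Step 3.* Apply the induction hypothesis to $I^{N_1}$, regarding $x_n$ as part of $t$. If $N$ is large enough, depending only on $I$, every $f$ satisfying the hypothesis can be written as
$$f=f'+g',\qquad f'\in W',\quad g'\in I^{N_1}.$$
Take also $N\ge N_1$. Then $e=E_nf'=E_nf-E_ng'$ lies in $c_n(I)^{N_1}$. It lies in $W'$ because the $E_v$ commute. Step 2 gives $g\in I\cap W'$ with $E_ng=e$. Thus $f=(f'-g)+(g+g')\in W+I$. ∎

We return to the causal model. Let $R_C$ be the ring of real polynomials on $\mathbb A_C$, and let $\mathfrak a_C\subseteq R_C$ be the ideal of $\Omega_C$. Its complex zero set is $\Omega_C$, since that set is defined over $\mathbb Q$. For a table $v$, the functional $E_v$ is nondegenerate because $E_v(q^2)>0$ for $q\ne0$.

A *function on $C$* assigns an element of $R_C$ to each choice of the discrete arguments of $K_C$. It is *pure* if $E_v$ annihilates it for every $v\in C$.

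Fix a nonempty connected set $C_0$ and a regular model with kernels $K$. Given pure functions $h_C$ on the connected sets $C\supseteq C_0$, define
$$\delta_T=\sum_{\substack{C\text{ connected}\\ C_0\subseteq C\subseteq T}}h_C\,K_{T\setminus C}.$$
If $C_0\not\subseteq T$, then $\delta_T=0$. Otherwise, (1) gives
$$\delta_T=\delta_CK_{T\setminus C},\quad\text{where $C$ is the component of $T$ containing $C_0$.} \tag{3}$$

**Lemma A.2.** *There is an integer $n_0$, independent of the model, with the following property. Every pure $h_{C_0}$ with values in $\mathfrak a_{C_0}^{n_0}$ extends to a family $(h_C)$ for which $\delta_V\circ\Phi_V=0$ at all consistent arguments.*

*Proof.* For connected $C\supseteq C_0$ and $v\in C\setminus C_0$, let $C_v$ be the component of $C\setminus v$ containing $C_0$. By step 3 of the algorithm, $\mathfrak a_{C_v}$ vanishes on $\mathrm{Cyl}_v\Omega_C$.

We choose ideals $I_C=\mathfrak a_C^{n_C}$, with $n_C\ge1$, in order of decreasing size of $C$. Let $N_C$ be the exponent of Lemma A.1 for $I_C$, with the tables of $C$ as the blocks $x_v$ and the marginals as $t$. By the Nullstellensatz, the later exponents can be chosen so that
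$$I_{C_v}\subseteq c_v(I_C)^{N_C}\quad\text{if }v\in S, \tag{4}$$
$$I_{C_v}\subseteq I_C\quad\text{if $v\in U$ has no child in $C$}. \tag{5}$$
Set $n_0=n_{C_0}$.

We now construct $h_C$ in order of increasing size, so that $\delta_C\in I_C$ at consistent arguments. This holds for $C_0$. For larger $C$, let $f$ be the sum defining $\delta_C$ without its term $h_C$. Purity and (1) give $E_vf=\delta_{C\setminus v}$ for all $v\in C$. By (3), at consistent arguments this is zero if $v\in C_0$, and lies in $I_{C_v}R_C$ otherwise.

By (4), Lemma A.1 applies at each consistent choice of discrete arguments. It yields a function $w$, defined at those arguments, with $f+w\in I_C$ and $E_vw=0$ for all tables $v\in C$.

Let $U_0$ be the unit variables of $C$ with no child in $C$, and let $U_1$ be the other unit variables of $C$. The operator $\Pi=\prod_{v\in U_0}(1-E_v)$ acts within the consistent arguments. There $\Pi f+\Pi w\in I_C$, and (5) gives $f-\Pi f\in I_C$. Hence $f+\Pi w\in I_C$.

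It remains to extend $\Pi w$ to a pure function. If the parent lists $(y_v)_{v\in C}$ contradict one another, put $h_C=0$. Otherwise they specify a value $\bar x_v$ for each $v\in U_1$, and we put
$$h_C=(\Pi w)\big|_{x_{U_1}=\bar x_{U_1}}\ \prod_{v\in U_1}\frac{|X_v|\,\mathbf 1[x_v=\bar x_v]-1}{|X_v|-1}.$$
This function is pure and equals $\Pi w$ at consistent arguments, which completes the induction. Finally apply (3) with $T=V$, and use step 2 of the algorithm. ∎

**Lemma A.3.** *For any family of pure functions $(h_C)$ and all small $\varepsilon>0$, some regular model has kernels $K'_T=K_T+\varepsilon\delta_T$ for all $T$.*

*Proof.* Write $h_C$ as a finite sum of products of single-node functions, and apply $\prod_{v\in C}(1-E_v)$. This expresses it as a sum of products whose factors have mean zero. Index all these products by $j$, writing the $j$th as $\prod_{v\in B_j}g_{jv}(x_v,y_v,m_v)$. Each $B_j$ is connected and contains $C_0$.

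Choose a spanning tree of each $B_j$. For each tree edge $e$, append an independent uniform sign $\sigma_{je}$ to a hidden parent shared by its endpoints. Define
$$p'_v=p_v+\sum_{j:\,v\in B_j}\varepsilon^{1/|B_j|}\,g_{jv}\prod_{e\ni v}\sigma_{je}.$$
These densities are normalized, and positive for small $\varepsilon$.

Expand $\prod_{v\in T}p'_v$ and average over the signs. A term survives only if, for each $j$, the set of nodes selecting $j$ is empty or all of $B_j$. Otherwise some sign occurs exactly once. All the $B_j$ contain $C_0$, so at most one $j$ is selected. Averaging the remaining factors gives $K_{T\setminus B_j}$, and the total is $K_T+\varepsilon\delta_T$. ∎

The same proof gives a continuous model if each $h_C$ is a finite sum of products of continuous single-node functions.

**Lemma A.4.** *Let $C_0\subseteq D$. Let $r\in R_{C_0}$ have degree $d$, and suppose $r\circ\Phi_{C_0}\not\equiv0$ when $x_A=a$. There are functions $g$ of the outcome and $f_v(x_v)$, $b_v(y_v,m_v)$ for $v\in D$, polynomial in their continuous arguments, such that:*

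1. *$E_vf_v=0$ for all $v$, and $E_v(f_vq)=0$ whenever $v\in S$ and $\deg q\le d$;*
2. *with all inputs evaluated under the intervention, $\displaystyle\int g\,r\prod_{v\in D}f_vb_v\,d\lambda_D\ne0$.*

*Proof.* We first handle the tables. By minimality of $D$, the map $\Psi=(\psi,(\phi_v)_{v\in D})$, with $x_A=a$, depends on each table $v\in D\cap S$. For each such $v$, choose a finite list $G_v$ of real points, longer than the dimension of the space of polynomials of degree at most $d$ in $x_v$.

For generic lists, $r\circ\Phi_{C_0}$ has no zero on the grid $\prod_vG_v$, and $\Psi$ is injective on it. To check injectivity, consider two grid indices that differ at $v$. If all points within each other list coincide, the two values of $\Psi$ can be made different, since $\Psi$ depends on $x_v$. So their equality is a proper algebraic condition on the lists.

There is a nonzero signed measure $\nu_v$ on $G_v$ that annihilates all polynomials of degree at most $d$. The image of $(r\circ\Phi_{C_0})\bigotimes_v\nu_v$ under $\Psi$ is a nonzero measure with finite support. So some monomial in the coordinates of $\Psi$ has nonzero integral. Factor this monomial as $g\prod_{v\in D}b_v$.

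Let $d'\ge d$ bound the degree in the tables of the resulting integrand. By nondegeneracy, there are polynomials $f_v$ with $E_v(f_vq)=\int q\,d\nu_v$ whenever $\deg q\le d'$. Replacing $\nu_v$ by $f_v\lambda_v$ preserves the integral and gives property 1.

For a unit variable $v\in D$, take $f_v$ with mean zero and no zeros. This variable occurs in the outcome or in the input of some $w\in D$. Multiply $g$ or $b_w$, respectively, by $1/f_v$. The integral is unchanged. ∎

*Proof of Theorem 2.* Failure gives a component $C_0$ of $D$ and $r_0\in\mathfrak a_{C_0}$ such that $r_0\circ\Phi_{C_0}\not\equiv0$ when $x_A=a$. Apply Lemma A.4 to $r=r_0^{n_0}$, and put
$$h_{C_0}=r\prod_{v\in C_0}f_vb_v.$$
This function is pure, has values in $\mathfrak a_{C_0}^{n_0}$, and does not depend on the model.

For any regular $\theta$, Lemmas A.2 and A.3 give a regular model with the same observed distribution. Since $C_0$ is a component of $D$, we have $\delta_D=h_{C_0}K^\theta_{D\setminus C_0}$. The two interventional expectations of $g$ therefore differ by $\varepsilon J(\theta)$, where
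$$J(\theta)=\int g\,h_{C_0}\,K^\theta_{D\setminus C_0}\,d\lambda_D.$$
On each $\Theta_s$ this is a polynomial.

For large $s$ and small $\eta_v$, the set $\Theta_s$ contains the models with $p_v=1+\eta_vf_vb_v$ for $v\in D\setminus C_0$ and $p_v=1$ otherwise. On this family, the coefficient of $\prod_v\eta_v$ in $J$ is the nonzero integral of Lemma A.4. Hence $J$ is a nonzero polynomial, and the effects differ for almost every $\theta\in\Theta_s$. ∎

### A.3 Proof of Theorem 4

We reduce from halting of two-counter machines, which is undecidable (Minsky, 1967). We use a standard piecewise affine simulation (see Koiran et al., 1994).

Encode a configuration in $Q=[0,1]^4$ by a rational state label, the numbers $2^{-n_1},2^{-n_2}$ for the counters, and a clock $\tau$. Let $P$ be the set where the state is nonhalting and both counter coordinates lie in $[0,\frac12]\cup\{1\}$. It is a disjoint union of closed boxes. One machine step, together with halving $\tau$, is a map $F:P\to Q$ that is affine on each box. The initial point $c_0$ has $\tau=1$. The machine halts iff the orbit of $c_0$ leaves $P$.

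**The instance.** Take binary subunit variables $v_1,v_2$ without subunit parents, with tables $x_1,x_2\in[0,1]$ and uniform reference measures. They share a hidden parent with a binary unit outcome $w$. Another subunit root $v_0$ consists of eleven bits, with means $(z_0,z_1,z_2,c,c')\in[0,1]^3\times Q^2$.

Add binary subunit variables with fixed tables, that is, with singleton polytopes. One that copies a bit of $v_0$ has that bit's mean. One that chooses equally between $v_i$ and the negation of bit $i$ has mean $(1+x_i-z_i)/2$. By reading such variables separately, $v_1$ receives input $c$, $v_2$ receives $c'$, and $w$ receives an affine encoding of
$$u=(z_0,\ x_1-z_1,\ x_2-z_2).$$

Put $I_-=[0,\frac12]$ and $I_+=[\frac12,1]$. The support of $\lambda_{v_0}$ consists of the tables with $z_0\ge\frac12$, together with those that have $z_0=0$ and satisfy one of the following:

- (a) $(z_1,z_2)\in(I_-\times I_+)\cup(I_+\times I_-)$, and either $c'=c$, or $c\in P$ and $c'=F(c)$;
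- (b) $c=c'=c_0$ and $z_1\in I_+$;
- (c) $c=c'$, $\tau(c)=0$ and $z_1\in I_-$.

This is a finite union of rational polytopes, and it has nonempty interior. Intervene to make $v_0,v_1,v_2$ identically zero. The effect is given by $K_{\{w\}}$ at $u=0$.

**If the machine runs forever.** Take two continuous models with the same observed distribution. Let $\Delta(x_1,x_2,c,c')$ be the difference of their kernels on $\{v_1,v_2,w\}$, at $x_w=1$ and $u=0$. By Appendix A.1, $\Delta$ vanishes on the sets (a)–(c) with $x_i=z_i$.

By (1), the integral $\gamma=\int_{x_1\in I_-}\Delta\,dx_1dx_2$ depends only on $c$, the integral $\gamma'=\int_{x_2\in I_-}\Delta\,dx_1dx_2$ depends only on $c'$, and $e=\int\Delta\,dx_1dx_2$ is constant.

Case (a) gives $\gamma'=\gamma$, and $\gamma\circ F=\gamma$ on $P$. Case (b) gives $\gamma(c_0)=e$. Case (c) gives $\gamma=0$ where $\tau=0$. The clock tends to zero along the orbit, so uniform continuity forces $e=0$. The two effects are equal.

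**If the machine halts at step $n$.** Extend $F$ to a continuous map $Q\to Q$ that still halves the clock. Choose a continuous $b$ that equals $1$ at $F^n(c_0)$ and vanishes on $P\cup\{\tau\le2^{-n-1}\}$. Put $\gamma=\sum_{j=0}^nb\circ F^j$. Then $\gamma(c_0)=1$, $\gamma\circ F=\gamma$ on $P$, and $\gamma=0$ where $\tau=0$.

Take continuous probability densities $\rho_-,\rho_+$ supported in $[\frac18,\frac38]$ and $[\frac58,\frac78]$, respectively. Define
$$\begin{aligned}\Delta={}&\gamma(c)\rho_-(x_1)\rho_-(x_2)+(1-\gamma(c))\rho_+(x_1)\rho_+(x_2)\\&+(\gamma(c')-\gamma(c))\,\rho_+(x_1)\bigl(\rho_-(x_2)-\rho_+(x_2)\bigr).\end{aligned}$$
Its integral over $x_2$ is free of $c'$, its integral over $x_1$ is free of $c$, and its total integral is $1$.

Let $\beta$ be continuous, with $\beta(0)=1$ and $\beta(u)=0$ for $\|u\|_\infty\ge\frac18$. Put $\delta=(2x_w-1)\beta(u)\Delta$. This vanishes on the observed support. Indeed, $\beta=0$ if $z_0\ge\frac12$. In cases (a)–(c), the third term of $\Delta$ is zero, and the first two vanish when $\|u\|_\infty<\frac18$.

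Expanding $\prod_{i=1,2}\bigl(E_{v_i}+(1-E_{v_i})\bigr)\delta$ writes $\delta$ as a sum of pure functions on connected sets containing $w$. Apply the continuous form of Lemma A.3 to the uniform model. The resulting model has the same observed distribution, and its kernel $K_{\{w\}}$ at $x_w=1$, $u=0$ is $1+\varepsilon$. The effect is not identified. ∎

## B Walking through Algorithm 1

**Example 3.1.** The components of $V$ are $\{1\}$ and $\{2,3\}$. Let the instrument be binary with mean $\alpha$, and let $\beta_0,\beta_1$ be the columns of the treatment's table. Then $m_3=(1-\alpha)\beta_0+\alpha\beta_1$.

If the treatment is binary, eliminating $\alpha$ leaves no equation. So $\Omega_{\{2,3\}}$ and $\Omega_{\{3\}}$ are whole spaces, and the algorithm succeeds. On the support, each target marginal must be attainable from every treatment table by varying $\alpha$. Weinstein and Blei assume a condition of this kind.

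If the treatment has three states, $\Omega_{\{2,3\}}$ satisfies $\det(\beta_0,\beta_1,m_3)=0$. No $m_3$ satisfies this for all tables, so $\Omega_{\{3\}}=\emptyset$ and the effect is not identified. The answer thus depends on the numbers of states as well as on the graph.

**Example 3.2.** The set $V$ is connected. In the same notation, $\Omega_V$ is the hypersurface
$$m_3-\beta_0-\alpha(\beta_1-\beta_0)=0.$$
Taking coefficients in $\alpha$ gives $\mathrm{Cyl}_1\Omega_V=\{\beta_0=\beta_1=m_3\}$, which is nonempty. Removing node $1$ isolates node $4$. Since $D=\{4\}$ and $\mathbb A_{\{4\}}$ is a single point, the algorithm succeeds.

No extrapolation is needed. For every continuous model with full support and every $\beta$,
$$P(x_4\mid\mathrm{do}(x_3))=P(x_4\mid x_3,\ \beta_0=\beta_1=\beta).$$
The units in which variable $2$ ignores variable $1$ reveal the effect of the unit-level treatment.
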